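# Sign-Free Anderson Acceleration with a Summable Safeguard Can Destroy the Linear Convergence of a Derivative-Free Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Wang and Deng combine the derivative-free projection method (DFPM) for monotone equations with Anderson acceleration (AA). They accept an Anderson point if it lies within $\delta_k=ck^{-p}$, $p>1$, of the DFPM point. For strongly monotone Lipschitz equations their analysis yields the error bound $O(\delta_k)$, and we determine how far this bound can be improved. With nonnegative Anderson coefficients the convergence is R-linear. With sign-free coefficients, which those authors use for logistic regression, the bound is sharp for every memory $m\ge2$. For the direction $-F(x_k)$ and under a mild condition on the line search, we construct a $C^\infty$ strongly convex problem, with condition number arbitrarily close to one, on which an infinite run has error of exact order $\delta_k$. For the same direction, $m=2$ and a sufficiently small line-search constant, we also treat a $2\times2$ positive definite linear system and a logistic regression problem. On each of them, for every large $N$, some sign-free run with bounded coefficients stalls for $N$ iterations at an error of order $\delta_N$.

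## 1 Introduction

We consider the system
$$F(x)=0,\qquad x\in\mathcal C,\tag{1}$$
where $\mathcal C\subset\mathbb R^n$ is closed and convex. The mapping $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and strongly monotone, that is, for some $\mu>0$,
$$(F(x)-F(y))^\top(x-y)\ge\mu\|x-y\|^2,\qquad\forall\,x,y\in\mathbb R^n .$$
We assume that (1) has a solution $x^*$. The derivative-free projection method (DFPM), which goes back to Solodov and Svaiter [9], converges linearly on such problems.

Jin, Wang and Deng [5] add Anderson acceleration (AA) [1] to DFPM. Following Zhang, O'Donoghue and Boyd [12], they secure global convergence by a safeguard with summable thresholds $\delta_k$. Their rate analysis treats an accepted Anderson step as an arbitrary error of size $O(\delta_k)$. They take the Anderson coefficients nonnegative to keep the iterates feasible, and they drop this constraint for unconstrained logistic regression. One might expect their analysis to be pessimistic, because near the solution AA should help.

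The local theory supports this expectation. Toth and Kelley [10] prove linear convergence of AA for affine contractions, and locally for smooth contractions when the coefficients stay bounded. Chen and Kelley [3] treat nonnegative coefficients. Jia, Shehu and Yao [4] show that AA of the proximal point method has nonincreasing residuals on linear monotone problems.

On the negative side, Mai and Johansson [6] give a strongly convex function on which unsafeguarded AA approaches a cycle, and Bian and Li [2] give a version in $n$ dimensions. That cycle lies at a fixed distance from the solution, and a safeguard removes it. It is also classical that Wolfe's secant method [11], which is AA with memory $n$, can fail when its points are almost affinely dependent [7, Chapter 11]. We use this mechanism in Section 3. We know of no earlier example in which safeguarded AA converges exactly as slowly as its thresholds.

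Our contributions are as follows. The examples use the direction $d_k=-F(x_k)$ and sign-free coefficients.

- The error is always $O(\delta_k)$. With nonnegative coefficients, an adaptation of the argument in [3] improves this to R-linear convergence (Theorem 2.1).
- Without the sign constraint, the order $\delta_k$ is attained at every iteration of one infinite run, for each memory $m\ge2$ (Theorem 3.1). The mapping is an arbitrarily small smooth perturbation of a small multiple of the identity. We assume $\sigma\gamma t_2<1$ for the line-search parameters, which the values listed in [5] satisfy. On this example, removing AA gives linear convergence, and removing the safeguard gives the exact solution in two steps.
- Bounding the coefficients does not prevent stalling. For $m=2$ on planar positive definite systems with a fixed stepsize, we compute the Anderson step in closed form: suitable polar angles satisfy $\theta_{k+3}=\theta_{k+2}+\theta_{k+1}+\theta_k$. If $\sigma\gamma t_1$ is sufficiently small, this yields $N$-step stalls at error of order $\delta_N$ on a fixed linear system and on a fixed logistic regression problem, with the initial point depending on $N$ (Theorem 4.1 and Corollary 4.1).

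Section 2 states the algorithm and the upper bounds. Section 3 gives the lower bound for general memory. Section 4 treats linear equations and logistic regression, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $F_k=F(x_k)$, $P_{\mathcal C}$ for the projection onto $\mathcal C$, and $\mathbf e_l$ for the coordinate vectors.

## 2 Anderson Acceleration for DFPM

### 2.1 The Algorithm

The following is Algorithm 3 of [5], with the exponent $1+\epsilon$ written as $p$. We stop only at an exact solution.

> **Algorithm 1 (AA-DFPM).** Choose $x_0\in\mathcal C$, an integer $m\ge1$, and parameters $c,\gamma,\sigma>0$, $p>1$, $0<s_1\le s_2$, $0<t_1\le t_2$, $\rho,b\in(0,1)$, $\zeta\in(0,2)$. Put $\delta_k=ck^{-p}$. For $k=0,1,\dots$:
>
> **Step 1.** Choose $d_k$ with $F_k^\top d_k\le-s_1\|F_k\|^2$ and $\|d_k\|\le s_2\|F_k\|$.
>
> **Step 2.** Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the first $\alpha\in\{\gamma,\gamma\rho,\dots\}$ with
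> $$-F(x_k+\alpha d_k)^\top d_k\ge\sigma\alpha P_{[t_1,t_2]}\big[\|F(x_k+\alpha d_k)\|\big]\|d_k\|^2 .$$
>
> **Step 3.** Put
> $$v_k=P_{\mathcal C}\Big[x_k-\zeta\frac{F(z_k)^\top(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\Big],\qquad r_k=v_k-x_k .$$
>
> **Step 4.** If $k=0$, put $x_1=v_0$. Otherwise, with $j$ ranging over the window $\max\{0,k-m\}\le j\le k$, solve
> $$\min_a\Big\|\sum_ja_jr_j\Big\|\quad\text{subject to}\quad\sum_ja_j=1.\tag{2}$$
> Put $x_k^a=\sum_ja_jx_j$, $r_k^a=\sum_ja_jr_j$ and $b_k=\min\{b,\,k^{-p}/\|r_k^a\|\}$. If $\|x_k^a-v_k\|\le\delta_k$, put $x_{k+1}=x_k^a+b_kr_k^a$. Otherwise put $x_{k+1}=v_k$.

We call $r_k$ the *residual* and $x_k^a$ the *Anderson point*. The *nonnegative variant* adds $a_j\ge0$ to (2). The *sign-free variant*, used in [5, Section 5.2], takes $\mathcal C=\mathbb R^n$ and solves (2) as written.

### 2.2 Upper Bounds

We use one estimate from the proof of [5, Theorem 4.3]. It concerns only Steps 1–3.

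**Lemma 2.1.** *If $F$ is strongly monotone and Lipschitz continuous, there is $\bar q\in(0,1)$, depending only on the two moduli and the parameters, such that $\|v_k-x^*\|\le\bar q\|x_k-x^*\|$ for all $k$.*

**Theorem 2.1.** *Let $F$ be strongly monotone and Lipschitz continuous, and put $e_k=\|x_k-x^*\|$ along an infinite run.*

*(i) In both variants, $\limsup_k e_k/\delta_k\le(1+1/c)/(1-\bar q)$.*

*(ii) In the nonnegative variant, $\limsup_k e_k^{1/k}\le(1-b(1-\bar q))^{1/(m+1)}<1$.*

*Proof.* (i) Step 4 gives $\|x_{k+1}-v_k\|\le(1+1/c)\delta_k$. Hence
$$\frac{e_{k+1}}{\delta_{k+1}}\le\frac{\delta_k}{\delta_{k+1}}\Big(\bar q\,\frac{e_k}{\delta_k}+1+\frac1c\Big).$$
The claim follows because $\delta_k/\delta_{k+1}\to1$.

(ii) Let $E_k$ be the largest error in the window. An accepted iterate is a convex combination of the points $(1-b_k)x_j+b_kv_j$. Thus, whether the Anderson point is accepted or not,
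$$e_{k+1}\le(1-b_k(1-\bar q))E_k.\tag{3}$$
By (i), $\|r_k^a\|\le2E_k=O(k^{-p})$, so $\inf_kb_k>0$. By (3), $E_k$ then tends to zero geometrically. Hence $b_k=b$ for large $k$, and (3) gives $E_{k+m+1}\le(1-b(1-\bar q))E_k$. ∎

**Remark 2.1.** Corollary 4.2 of [5] obtains linear convergence in the case $\delta_k/e_k\to0$. By part (i), that case never occurs. Part (ii) supplies linear convergence by another route, which uses the sign constraint.

## 3 A Lower Bound for Every Memory $m\ge2$

From now on we consider the sign-free variant with $d_k=-F_k$, which is admissible when $s_1\le1\le s_2$. In this section $n=m\ge2$ and $\sigma\gamma t_2<1$. Put $J=2m+1$, and fix any $\mu>0$ such that
$$\gamma\mu<1-\sigma\gamma t_2,\qquad\kappa:=\zeta\gamma\mu\le\frac1{4J}.\tag{4}$$
Let $q=1-\kappa$.

For $F(x)=\mu x$ the residual at $x$ is $-\kappa x$, and the Anderson point is the solution $0$. The safeguard rejects it as long as $\|v_k\|>\delta_k$. We perturb $F$ so that once in every $J$ steps the Anderson point lies near an earlier iterate instead. The safeguard accepts exactly these points.

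The first lemma shows that residuals near a ray can be prescribed.

**Lemma 3.1.** *Let $\bar x_j=q^j\bar x_0$, $0\le j\le N$, lie in an open cone $\Gamma$ that excludes $0$. Let $l\in\mathbb N$ and $\eta>0$. If $(x_j,r_j)$ is sufficiently close to $(\bar x_j,-\kappa\bar x_j)$ for every $j$, then there is $\varphi\in C_c^\infty(\Gamma)$ with $\|\varphi\|_{C^l}\le\eta$ and the following property. For $F=\mu I+\nabla\varphi$, each $z_j=x_j-\gamma F(x_j)$ lies in $\Gamma$, and Step 3 applied to $(x_j,z_j)$ gives the residual $r_j$.*

*Proof.* Put $\bar z_j=(1-\gamma\mu)\bar x_j$. Choose $\chi_j\in C_c^\infty(\Gamma)$ with disjoint supports, such that $\chi_j=1$ near $\bar x_j$ and $\chi_j=0$ near every $\bar z_i\ne\bar x_j$. We seek $\varphi(x)=\sum_j\chi_j(x)\,h_j^\top x$.

Then $F(x)=\mu x+h_j$ near $\bar x_j$, and $F(x)=\mu x+h_j'$ near $\bar z_j$. Here $h_j'=h_i$ if $\bar z_j=\bar x_i$, which forces $i>j$, and $h_j'=0$ if there is no such $i$.

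Let $\Pi_j$ be the orthogonal projector onto $\mathbb Rr_j$. For $j=N,N-1,\dots,0$, define
$$z_j=\Pi_jx_j+\frac{r_j}{\zeta}-\frac1\mu(I-\Pi_j)h_j',\qquad h_j=\frac{x_j-z_j}{\gamma}-\mu x_j .$$
As the data tend to $(\bar x_j,-\kappa\bar x_j)$, backward induction gives $z_j\to\bar z_j$ and $h_j\to0$. For close enough data we therefore have $\|\varphi\|_{C^l}\le\eta$ and $z_j=x_j-\gamma F(x_j)\in\Gamma$. Moreover, $F(z_j)=\mu z_j+h_j'$ is a nonzero multiple of $r_j$. Step 3 thus gives the residual $-\zeta\Pi_j(x_j-z_j)=r_j$. ∎

The second lemma produces a prescribed Anderson point in one window and leaves the neighboring windows almost unaffected. Let $u,u'$ be linearly independent vectors in $\operatorname{span}\{\mathbf e_1,\mathbf e_2\}$. For $0<\tau<1$ put
$$\nu_l=l,\quad g_l=\tau\mathbf e_l\quad(3\le l\le m),\qquad\nu_2=1+\tau,\quad g_2=-u'-\sum_{l\ge3}g_l,$$
$$w_j=q^ju+\sum_{l=2}^m(\nu_l^j-1)g_l,\qquad0\le j\le m+1 .$$
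Then $w_0=u$, and $w_j=q^ju+O(\tau)$ as $\tau\to0$. Consider the list
$$q^{-m}u,\dots,q^{-1}u,\quad w_0,\dots,w_m,\quad u',qu',\dots,q^{m-1}u'.\tag{5}$$
Give $w_j$ the residual $w_{j+1}-w_j$. Call the other points *regular*, and give each regular point $x$ the residual $-\kappa x$.

**Lemma 3.2.** *Consider problem (2) on $m+1$ consecutive points of (5).*

*(i) On the window $w_0,\dots,w_m$ its solution is unique, and $r^a=0$, $x^a=u'$.*

*(ii) On every other window, $x^a=O(\tau)$ as $\tau\to0$, uniformly over all solutions.*

*Proof.* Let $a_j$ be the coefficient of $w_j$, and put $P(z)=\sum_ja_jz^j$, where the sum runs over the $w_j$ in the window.

(i) We have
$$r^a=-\kappa P(q)u+\sum_{l=2}^m(\nu_l-1)P(\nu_l)g_l .$$
The vectors $u,g_2,\dots,g_m$ are independent. So $r^a=0$ if and only if $P$ vanishes at $q,\nu_2,\dots,\nu_m$. Exactly one polynomial of degree at most $m$ does so and satisfies $P(1)=1$. For this polynomial, $x^a=-\sum_lg_l=u'$.

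(ii) Since $m\ge2$, the window contains two points of the form $x+O(\tau)$ and $qx+O(\tau)$. Giving them the coefficients $-q/\kappa$ and $1/\kappa$ shows that the optimal $r^a$ is $O(\tau)$. Also $r^a+\kappa x^a=O(\tau\|P\|)$, where $\|P\|$ is the norm of the coefficient vector. It therefore suffices to prove $\|P\|=O(1)$.

Put $B=1+\tau\|P\|$. In the fixed basis $u,u',\mathbf e_3,\dots,\mathbf e_m$,
$$w_{j+1}-w_j=-\kappa q^ju-\tau u'+\tau\sum_{l\ge3}(l-1)l^j\mathbf e_l+O(\tau^2).$$
The $\mathbf e_l$-components of $r^a=O(\tau)$ give $P(l)=O(B)$ for $3\le l\le m$. There are two types of window.

*The window ends with $w_0,\dots,w_s$, where $s\le m-1$.* Its regular residuals are parallel to $u$, so the $u'$-component gives $P(1)=O(B)$. We now control $P$ at $m-1$ nodes, and interpolation gives $\|P\|=O(B)$ if $s\le m-2$. If $s=m-1$, there is one regular point, whose coefficient is $1-P(1)=O(B)$. The $u$-component then gives $P(q)=O(B)$, which supplies the last node needed.

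*The window begins with $w_s,\dots,w_m$, where $s\ge1$.* Its regular residuals are parallel to $u'$, so the $u$-component gives $P(q)=O(B)$. The polynomial $z^{-s}P(z)$ has degree at most $m-s$, so $\|P\|=O(B)$ if $s\ge2$. If $s=1$, the only regular point is $u'$, and the $u'$-component reads
$$\kappa(1-P(1))+\tau P(1)=O(\tau B).$$
Thus $P(1)=O(B)$, which supplies the last node.

In all cases $\|P\|=O(1+\tau\|P\|)$, and hence $\|P\|=O(1)$. ∎

**Theorem 3.1.** *Let $m\ge2$ and $\sigma\gamma t_2<1$, and let $\mu$ satisfy (4). For every $\eta\in(0,\mu)$ there are $f\in C^\infty(\mathbb R^m)$ and $x_0\in\mathbb R^m$ such that $\nabla f(0)=0$, $\sup_x\|\nabla^2f(x)-\mu I\|\le\eta$, and the following holds. The sign-free variant with $F=\nabla f$ and $d_k=-F_k$ produces the same iterates for all choices of solutions of (2), and*
$$\|x_k\|\ge\frac{3}{8(2m+1)\kappa}\,\delta_k\qquad\text{for all }k\ge1.\tag{6}$$
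*If the safeguard is omitted, the run from the same $x_0$ has $x_2=0$.*

*Proof.* Decrease $\eta$ so that $\gamma(\mu+\eta)\le1-\sigma\gamma t_2$. Put $K=1/(2J\kappa)$. By (4),
$$K\ge2,\qquad q^J\ge3/4,\qquad K(1-q^J)\le1/2 .$$

*A nominal run.* Choose $k_0\ge1$ so large that
$$\delta_kq^{-k}\le\delta_{k_0}q^{-k_0}\quad(1\le k\le k_0),\qquad\delta_{k+J}\ge\Big(1-\frac1{8K}\Big)\delta_k\quad(k\ge k_0).$$
For $i\ge0$ put $k_i=k_0+iJ$, $\vartheta_i=2^{-i}/(8K)$ and
$$u_i=K\delta_{k_i}(\cos\vartheta_i\,\mathbf e_1+\sin\vartheta_i\,\mathbf e_2).$$
Define $\bar x_k=q^{k-k_i}u_i$ for $k_i\le k<k_{i+1}$, and use the formula with $i=0$ also for $k<k_0$. Then
$$\|q\bar x_k\|\ge\tfrac34K\delta_k\ge\tfrac32\delta_k\qquad(k\ge1).\tag{7}$$
Comparing lengths and angles separately gives
$$\|u_{i+1}-q^Ju_i\|\le\Big(\frac12+\frac18+\frac1{16}\Big)\delta_{k_i}<\frac{15}{16}\delta_{k_i}\le\delta_{k_{i+1}-1}.\tag{8}$$

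*The perturbed run.* For each $i$, form the points $w_j$ with $u=q^mu_i$, $u'=u_{i+1}$ and a parameter $\tau_i$. Replace the last $m+1$ nominal points before index $k_{i+1}$ by $w_0,\dots,w_m$. Assign residuals as in (5), with all other points regular. Call the result $(x_k,r_k)$, and put $v_k=x_k+r_k$. Then $x_{k+1}=v_k$, except when $k=k_{i+1}-1$, where $x_{k+1}=u_{i+1}$.

We check that this sequence obeys Step 4 if each $\tau_i$ is small enough. For $1\le k<k_0+m$, the window consists of at least two distinct regular points on one ray. Hence $r_k^a=x_k^a=0$, and the Anderson point is rejected by (7).

Every later window is a window of (5) for exactly one $i$. If $k=k_{i+1}-1$, then $v_k=q^Ju_i+O(\tau_i)$. Lemma 3.2(i) and (8) show that the Anderson point $u_{i+1}$ is accepted, with $r_k^a=0$. For the remaining $k$, Lemma 3.2(ii) and (7) give
$$\|x_k^a-v_k\|\ge\tfrac32\delta_k-O(\tau_i)>\delta_k,$$
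so the Anderson point is rejected. Since $\|\bar x_k\|>\frac34K\delta_k$, inequality (6) also holds for small $\tau_i$. Each $\tau_i$ is subject to only finitely many conditions.

*The function.* Choose pairwise disjoint open cones $\Gamma_i\ni u_i$ that exclude $0$. Decrease $\tau_i$ further, and apply Lemma 3.1 to the points near the $i$th ray. This gives $\varphi_i\in C_c^\infty(\Gamma_i)$ with $\|\varphi_i\|_{C^{i+2}}\le2^{-i-1}\eta$, where derivatives are measured in operator norm. The series
$$f(x)=\frac\mu2\|x\|^2+\sum_{i\ge0}\varphi_i(x)$$
converges with all its derivatives. It satisfies $\nabla f(0)=0$ and $\|\nabla^2f-\mu I\|\le\eta$. For $F=\nabla f$ we have
$$F(x-\gamma F(x))^\top F(x)\ge(1-\gamma(\mu+\eta))\|F(x)\|^2\ge\sigma\gamma t_2\|F(x)\|^2,$$
so Step 2 always accepts $\gamma$. On $\Gamma_i$ only $\varphi_i$ contributes to the sum. Step 3 therefore produces the prescribed residuals, and $(x_k)$ is the run of the algorithm.

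Finally, $x_1^a=r_1^a=0$, which proves the last assertion. ∎

**Corollary 3.1.** *On the problem of Theorem 3.1, $\|x_k-x^*\|=\Theta(k^{-p})$. As $\varepsilon\to0$, the first index with $\|F_k\|\le\varepsilon$ is $\Theta(\varepsilon^{-1/p})$, whereas DFPM without AA needs $O(\log(1/\varepsilon))$ iterations.*

*Proof.* Combine (6), Theorem 2.1(i) and Lemma 2.1 with $(\mu-\eta)\|x\|\le\|F(x)\|\le(\mu+\eta)\|x\|$. ∎

**Remark 3.1.** For this example one can take $\bar q=1-\kappa+O(\eta)$. So for fixed $c$, the constant in Theorem 2.1(i) is also attained up to a factor of order $m$.

## 4 Linear Equations and Logistic Regression

The construction in Section 3 relies on very large Anderson coefficients. We now show that the method can also stall with bounded coefficients. The cause is specific to DFPM: the quotient in Step 3 makes the residual nonlinear even when $F$ is linear, and this nonlinearity does not fade near the solution.

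### 4.1 The Anderson Step in the Plane

Let $m=n=2$ and
$$A=\gamma^{-1}\operatorname{diag}(\lambda_1,\lambda_2),\qquad0<\lambda_1<\lambda_2<1,\qquad\omega_j=1-\lambda_j .$$
Suppose that $F$ is $C^2$, $F(0)=0$, $F'(0)=A$ and $\sigma\gamma t_1<\omega_2$. Near $0$ the clipped factor in Step 2 equals $t_1$, and
$$F(x-\gamma F(x))^\top F(x)\ge(\omega_2-O(\|x\|))\|F(x)\|^2 .$$
Hence the stepsize $\gamma$ is accepted there.

We use the complex coordinate $\xi=\lambda_1\sqrt{\omega_1}\,x^{(1)}+\mathrm i\lambda_2\sqrt{\omega_2}\,x^{(2)}$. Substitution in Step 3 shows that the residual in this coordinate is $R(\xi)+O(|\xi|^2)$, where
$$R(\xi)=-\frac{\zeta\,(\lambda_1\omega_1\operatorname{Re}\xi+\mathrm i\lambda_2\omega_2\operatorname{Im}\xi)}{\Lambda(\arg\xi)},\qquad\Lambda(\theta)=\omega_1\cos^2\theta+\omega_2\sin^2\theta .\tag{9}$$
The error term is absent if $F(x)=Ax$.

Write points as $\xi_k=e^{\mathrm i\theta_k}/y_k$, where $y_k\ne0$ is real and may be negative. Suppose that any three consecutive angles are distinct modulo $\pi$. Let $\ell_k$ be the real linear functional with $\ell_k(\xi_k)=\ell_k(\xi_{k+1})=1$, and put
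$$D_k=\sin(\theta_{k+2}-\theta_{k+1})y_k+\sin(\theta_k-\theta_{k+2})y_{k+1}+\sin(\theta_{k+1}-\theta_k)y_{k+2},$$
$$M_k=\frac{\Lambda(\theta_k)}{(\omega_1-\omega_2)\sin(\theta_k-\theta_{k+2})\sin(\theta_{k+1}-\theta_k)} .$$
The number $D_k$ measures how far three consecutive points are from being collinear.

**Lemma 4.1.** *Let $S_0,S_1,S_2$ be the sines multiplying $y_0,y_1,y_2$ in $D_0$. Define*
$$\theta_3=\theta_0+\theta_1+\theta_2,\qquad y_3=\frac{\sum_{j=0}^2S_j\Lambda(\theta_j)y_j}{(\omega_1-\omega_2)S_0S_1S_2}.\tag{10}$$

*(i) If $y_3\neq0$, then $R(\xi_0),R(\xi_1),R(\xi_2)$ are affinely independent. Problem (2) with these residuals has $r^a=0$ and Anderson point $e^{\mathrm i\theta_3}/y_3$.*

*(ii) We have $D_1=M_0D_0$, $\ y_2=\ell_0(e^{\mathrm i\theta_2})+D_0/S_2$, and $\|\ell_1-\ell_0\|=|D_0|/|S_0S_2|$.*

*Proof.* Put $W_j=e^{2\mathrm i\theta_j}$ for $j=0,1,2$, and read the indices of $W$ modulo 3. Then
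$$S_je^{\mathrm i\theta_j}=\frac{W_j(W_{j+2}-W_{j+1})}{2\mathrm ie^{\mathrm i\theta_3}} .$$
Summing, and using the Vandermonde determinant for the second sum, we get
$$\sum_jS_je^{\mathrm i\theta_j}=0,\qquad\sum_jS_je^{3\mathrm i\theta_j}=4S_0S_1S_2e^{\mathrm i\theta_3}.$$
Since $\Lambda(\theta)e^{\mathrm i\theta}=\frac{\omega_1+\omega_2}2e^{\mathrm i\theta}+\frac{\omega_1-\omega_2}4(e^{3\mathrm i\theta}+e^{-\mathrm i\theta})$, it follows that
$$\sum_jS_j\Lambda(\theta_j)e^{\mathrm i\theta_j}=(\omega_1-\omega_2)S_0S_1S_2e^{\mathrm i\theta_3}.\tag{11}$$

(i) By (9), $\sum_ja_jR(\xi_j)=0$ exactly when $a$ is a multiple of $(S_j\Lambda(\theta_j)y_j)_j$. The entries of this vector have a nonzero sum because $y_3\ne0$. This proves affine independence. Normalizing the sum to one and applying (11) gives the Anderson point.

(ii) Regard $D_0$ and $D_1$ as linear forms in $(y_0,y_1,y_2)$. If $y_j=\ell(e^{\mathrm i\theta_j})$ for $j\le2$ and some linear functional $\ell$, then (11) gives the same equality for $j=3$. Both forms therefore vanish on this two-dimensional space, so they are proportional. Their coefficients of $y_0$ have ratio $M_0$.

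The second identity follows by applying $\ell_0$ to $\sum_jS_je^{\mathrm i\theta_j}=0$. Finally, $\ell_1-\ell_0$ vanishes at $e^{\mathrm i\theta_1}$ and equals $D_0/S_2$ at $e^{\mathrm i\theta_2}$, which gives its norm. ∎

Formula (10) is a three-term analogue of the known link between the scalar secant method for $x^2+1$ and the Fibonacci recurrence modulo $\pi$; see [8].

The polynomial $z^3-z^2-z-1$ has an irrational root $\beta\approx1.839$ and two complex roots of modulus $\beta^{-1/2}$. Let
$$T(\phi_0,\phi_1,\phi_2)=(\phi_1,\phi_2,\phi_0+\phi_1+\phi_2),\qquad U(\phi_0,\phi_1,\phi_2)=\beta^{-1}\phi_0+(\beta-1)\phi_1+\phi_2 .$$
Then $UT=\beta U$, and $T$ contracts $\ker U$ by the factor $\beta^{-1/2}$ in a suitable norm.

**Lemma 4.2.** *For each $\zeta\in(0,2)$ there are $\lambda_1\in(0,\min\{1,1/\zeta\})$ and a sequence with $\bar\theta_{k+3}=\bar\theta_{k+2}+\bar\theta_{k+1}+\bar\theta_k$ such that the following hold.*

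*(i) We have $0<\bar\theta_0<\bar\theta_1<\pi/2$, and the first three terms satisfy*
$$\cot\theta_1=(1-\zeta\lambda_1)\cot\theta_0-\zeta\lambda_1\tan\theta_0,\qquad\theta_2=\theta_0+\theta_1+\pi/2.\tag{12}$$

*(ii) We have $\bar\theta_k-3^k\pi/7\to0$ modulo $\pi$.*

*(iii) The numbers $|\sin\bar\theta_k|$, $|\sin(\bar\theta_{k+1}-\bar\theta_k)|$ and $|\sin(\bar\theta_{k+2}-\bar\theta_k)|$, $k\ge0$, have a positive lower bound.*

*Proof.* If $\theta_0\in(0,\pi/2)$ and $\theta_1$ is slightly larger, the first equation in (12) defines an admissible $\lambda_1$. So (i) holds on a nonempty open set of pairs $(\theta_0,\theta_1)$.

Since $3^3-3^2-3-1=14$, the sequence $3^k\pi/7$ satisfies the recurrence modulo $\pi$. Hence (ii) holds whenever
$$U(\theta_0,\theta_1,\theta_2)=\beta\big(\theta_1+(\beta-1)\theta_0\big)+\frac\pi2\ \in\ U\Big(\frac\pi7,\frac{3\pi}7,\frac{9\pi}7\Big)+\pi U(\mathbb Z^3).$$
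The set on the right is dense in $\mathbb R$. Thus (i) and (ii) hold along a segment of irrational slope in the $(\theta_0,\theta_1)$-plane.

Up to an additive constant, $\theta_k$ is an integer linear form in $(\theta_0,\theta_1)$. The coefficient vectors $(1,0),(0,1),(1,1),(2,2),(3,4),\dots$ are nonzero and pairwise distinct. So each sine in (iii) has finitely many zeros on the segment. Choose a point outside this countable set of zeros. By (ii), the lower limit of each sequence in (iii) is at least $\sin(\pi/7)$, which proves (iii). ∎

### 4.2 Stalling with Bounded Coefficients

**Theorem 4.1.** *For each $\zeta\in(0,2)$ there are $\lambda_1\in(0,1)$ and $\omega^*\in(0,1-\lambda_1)$ with the following property. Let $\sigma\gamma t_1<\omega_2<\omega^*$ and $A=\gamma^{-1}\operatorname{diag}(\lambda_1,1-\omega_2)$. Let $F:\mathbb R^2\to\mathbb R^2$ be $C^2$, with $F(0)=0$ and $F'(0)=A$. Consider the sign-free variant with $m=2$ and $d_k=-F_k$. There is a constant $C$ such that:*

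*(i) For every sufficiently large $N$, some initial point gives*
$$C^{-1}\delta_N\le\|x_k\|\le\delta_N,\qquad0\le k\le N.$$
*In these iterations every Anderson point is accepted and all coefficients satisfy $|a_j|\le C$.*

*(ii) If $F(x)=Ax$ and the safeguard is omitted, there are arbitrarily small $x_0\ne0$ with $C^{-1}\|x_0\|\le\|x_k\|\le C\|x_0\|$ and $|a_j|\le C$ in all iterations.*

*Proof.* Take $\lambda_1$ and $(\bar\theta_k)$ from Lemma 4.2. We first study the iteration without the safeguard, started at $\xi_0=h(\cot\theta_0+\mathrm i)$ with $h>0$ small. For such $h$ we have $b_1=b$.

Write $\xi_k=he^{\mathrm i\theta_k}/y_k$, choosing among the angles congruent modulo $\pi$ the one nearest to $\bar\theta_k$. The quantities $D_k$ and $\ell_k$ refer to the rescaled points $\xi_k/h$. Put
$$\Phi_k=(\theta_j-\bar\theta_j)_{j=k}^{k+2}.$$

*Step 1: constants.* If $\omega_2=0$ and $\theta_j=3^j\pi/7$, any three consecutive multipliers satisfy
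$$|M_jM_{j+1}M_{j+2}|=\prod_{l=1}^3\frac{\cos^2(l\pi/7)}{\sin^2(l\pi/7)}=\frac{1/64}{7/64}=\frac17 .$$
By Lemma 4.2 and continuity, there are $\nu,s\in(0,1)$ and $C_0$, depending only on $\zeta$, with the following property. Whenever $\omega_2\le\nu$ and the angles involved are within $\nu$ of the $\bar\theta_j$, the corresponding sines in Lemma 4.2(iii) are at least $s$, and
$$\prod_{j=i}^{k-1}|M_j|\le C_0\,2^{-(k-i)/3}.\tag{13}$$

Give $\mathbb R^3$ the norm $|\Phi|=\max\{|U\Phi|,|\Phi^s|\}$. Here $\Phi^s$ is the component in $\ker U$ along the $\beta$-eigenvector of $T$, measured in the contracting norm. Choose $\nu'>0$ so that $|\Phi|\le\nu'$ bounds each entry of $\Phi$ by $\nu/4$.

Call the triple $(\xi_k,\xi_{k+1},\xi_{k+2})$ *good* if
$$|\Phi_k|\le\nu',\qquad\|\ell_k-\operatorname{Im}\|\le s/4,\qquad|D_k|\le d .$$
By Lemma 4.1(ii), we can choose $d>0$, depending only on $\zeta$, so that for a good triple the numbers $y_k,y_{k+1},y_{k+2}$ and the next value given by (10) all have modulus in $[s/2,2]$.

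*Step 2: the first two iterations.* Let $h\to0$ and then $\omega_2\to0$. At a point $t+\mathrm i$ with real $t\ne0$, formula (9) tends to $-\zeta\lambda_1(t+1/t)$. Thus $\xi_1/h$ tends to $\cot\theta_1+\mathrm i$, with $\theta_1$ given by (12).

The least-squares problem at $k=1$ uses the original norm, in which
$$\|r\|^2=\frac{(\operatorname{Re}R)^2}{\lambda_1^2\omega_1}+\frac{(\operatorname{Im}R)^2}{\lambda_2^2\omega_2}.$$
Since $\operatorname{Im}R=O(\omega_2)$, the second term vanishes in the limit. The Anderson step therefore tends to the scalar secant step for $t+1/t$, and the rescaled $r_1^a$ tends to zero. From $t=\cot\theta_0$ and $t'=\cot\theta_1$, this secant step gives
$$-\frac{t+t'}{tt'-1}=\cot(\theta_0+\theta_1+\pi/2).$$
It is well defined near $\bar\theta_0$, because $\bar\theta_0\ne\bar\theta_1$ and $\sin\bar\theta_2\neq0$.

In the limit, then, (12) holds, $D_0=0$ and $\ell_0=\operatorname{Im}$. The convergence is uniform for $\theta_0$ near $\bar\theta_0$ and $b\in(0,1)$. The limiting $\Phi_0$ vanishes at $\bar\theta_0$. Also, the limiting $U\Phi_0$ is strictly increasing in $\theta_0$, since $\theta_1$ in (12) is increasing.

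Fix a small closed interval $I$ around $\bar\theta_0$. If $\omega^*$ is small enough, then for each $\omega_2<\omega^*$ and all small $h$:

- $|\Phi_0|<\nu'$ on $I$;
- $U\Phi_0$ has opposite signs at the endpoints of $I$, with moduli bounded below independently of $h$;
- $|D_0|$ and $\|\ell_0-\operatorname{Im}\|$ are as small on $I$ as Step 3 requires.

*Step 3: good triples persist.* For fixed $\omega_2$, the rescaled good triples lie in a compact set on which the three values of $R$ are affinely independent. The true rescaled residuals differ from these values by $O(h)$. So for small $h$, problem (2) has a unique solution, which is bounded, depends continuously on the triple, and has $r^a=0$. Lemma 4.1 gives
$$\Phi_{k+1}=T\Phi_k+O(h),\qquad D_{k+1}=M_kD_k+O(h),\qquad\|\ell_{k+1}-\ell_k\|\le|D_k|/s^2.\tag{14}$$
The constants in $O(h)$ may depend on $F$ and the parameters, but not on $k$ or $N$.

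Suppose that $|\Phi_j|\le\nu'$ for all $j\le k$, where $k\le N$. Induction with (13) and (14) gives
$$|D_k|\le C_02^{-k/3}|D_0|+O(h),\qquad\|\ell_k-\operatorname{Im}\|\le\|\ell_0-\operatorname{Im}\|+\frac{5C_0}{s^2}|D_0|+O(Nh).$$
Choose $\omega^*$ so that the terms without $O(\cdot)$ are at most $d/2$ and $s/8$, respectively. This choice depends only on $\zeta$. For small $Nh$, the triples then remain good as long as $|\Phi_k|\le\nu'$ and $k\le N$.

*Step 4: choice of the initial angle.* By (14), the stable component of $\Phi_k$ stays strictly below $\nu'$ for small $h$. Hence the first exit from $\{|\Phi|\le\nu'\}$ can occur only through $U\Phi_k>\nu'$ or $U\Phi_k<-\nu'$. Let $I_+$ and $I_-$ be the sets of $\theta_0\in I$ that exit in these two ways by time $N$.

These sets are disjoint. They are relatively open by continuity, because $|U\Phi_k|=\nu'$ forces an exit on the same side at the next step. For small $h$, the endpoints of $I$ exit on opposite sides within a bounded number of steps. So for large $N$ both sets are nonempty. Since $I$ is connected, some $\theta_0\in I$ belongs to neither set. Its triples are good for all $k\le N$.

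*Step 5: the safeguard.* Along this run there is $C_1$, independent of $N$ and $h$, such that
$$h/C_1\le\|x_k\|\le C_1h\quad(0\le k\le N),\qquad\|x_k^a-v_k\|\le C_1h\quad(1\le k\le N).$$
Take $h=\delta_N/C_1$. Since $p>1$, we have $Nh\to0$, as required above. Every Anderson point passes the safeguard, because $\delta_N\le\delta_k$. This proves (i).

If $F(x)=Ax$, the terms $O(h)$ vanish. Choose $\theta_0\in I$ with $U\Phi_0=0$. Then $|\Phi_k|\le|\Phi_0|$, and Step 3 shows that all triples are good. This proves (ii). ∎

### 4.3 Regularized Logistic Regression

Take the logistic loss of [5, Section 5.2] with the two samples $(a,1)$ and $(-a,1)$:
$$f(x)=\frac12\ln(1+e^{-a^\top x})+\frac12\ln(1+e^{a^\top x})+\frac\tau2\|x\|^2,\qquad x\in\mathbb R^2 .$$

**Corollary 4.1.** *Let $\sigma\gamma t_1<\omega^*$, with $\omega^*$ as in Theorem 4.1. There are $a\in\mathbb R^2$ and $\tau>0$ for which the following holds with $F=\nabla f$, $m=2$ and $d_k=-F_k$. For every sufficiently small $\varepsilon>0$, there is an initial point within $O(\varepsilon)$ of the minimizer from which the sign-free variant needs $\Omega(\varepsilon^{-1/p})$ iterations to reach $\|F_k\|\le\varepsilon$. From that point DFPM without AA needs $O(1)$ iterations.*

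*Proof.* Choose $\omega_2\in(\sigma\gamma t_1,\omega^*)$, and put
$$\tau=\lambda_1/\gamma,\qquad a=2\sqrt{(1-\omega_2-\lambda_1)/\gamma}\;\mathbf e_2 .$$
Then $F(0)=0$ and $F'(0)=\tau I+aa^\top/4=A$. Apply Theorem 4.1(i) with the largest $N$ such that $\tau\delta_N/C>\varepsilon$, and use $\|F(x)\|\ge\tau\|x\|$. The last assertion follows from Lemma 2.1. ∎

## 5 Conclusions

The sign constraint in AA-DFPM was introduced for feasibility, but it also decides the worst-case rate on strongly monotone Lipschitz equations. With it, the method converges R-linearly. Without it, the rate $O(k^{-p})$ inherited from the safeguard cannot be improved for any memory $m\ge2$, already for $d_k=-F_k$, $\sigma\gamma t_2<1$ and almost perfectly conditioned smooth problems. For $m=2$ and a small line-search constant, stalls of the same order occur with bounded coefficients on a linear system and on logistic regression.

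These are worst-case results in exact arithmetic, and we make no claim about typical initial points. We have not computed the threshold $\omega^*$. The lower bounds do not cover memory one, conjugate gradient directions, or a Tikhonov-regularized version of (2).
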